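\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Criterion for Global Optimality in K-Subspace Clustering of Gaussian Data in Proportional Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cluster sizes for which minimizing the K-subspaces objective recovers a noisy low-rank Gaussian mixture, for every arrangement of subspaces with affinities bounded away from one. The subspace dimension $d$ tends to infinity, the ambient dimension is $(1+\beta+o(1))d$ with $\beta>0$, each cluster has $O(d)$ points, and all clusters have the same fixed noise level $\delta>0$. Let
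\[
\alpha_*=\big((1+\delta^2)^{2/3}+\beta^{1/3}\delta^{4/3}\big)^3 .
\]
With probability tending to one, the true partition is the only optimal one if every cluster has at least $\alpha_*d$ points, or if all clusters have $(\alpha+o(1))d$ points for some $\alpha>1$. This holds at every noise level and for up to $e^{o(d)}$ clusters. For a fixed number of clusters and any other limiting sizes, apart from the borderline case where all sizes are $(1+o(1))d$, recovery fails for some arrangement. The main tool is an inequality for the sum of the top $d$ covariance eigenvalues of an arbitrary, data-dependent subset of the mixture.
\end{abstract}

\section{Introduction}

K-subspace clustering divides a dataset into $K$ groups and fits a $d$-dimensional subspace to each group by least squares \cite{BM}. Algorithms for this problem are useful for recovery only when its optimal solution is close to the true partition. This is hard to verify under noise, because the optimal groups are selected by the data.

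Liu, Wang and Balzano \cite{LWB} handled the selection with a concentration inequality that holds for all large subsets of a Gaussian sample. For $N$ points in $\R^n$ from the mixture in Definition \ref{def:model}, with noise level $\delta$, maximal affinity $\mu_{\max}$ and smallest cluster size $N_{\min}$, they obtained the following bound.

\begin{fact}[{\cite[Theorem 5]{LWB}}]\label{fact:lwb}
Let $\Theta=\frac{N}{N_{\min}}\sqrt{\frac nd}\,\frac{\delta}{1-\mu_{\max}^2}$. If $N_{\min}\gtrsim dK$, $d\gtrsim\log N$ and $\Theta\lesssim1$, then with high probability a global minimizer misclusters at most a fraction $O(\Theta^{1/3})$ of the points.
\end{fact}

This bound requires $\delta\lesssim1/K$, and it does not tend to zero at a fixed noise level. The authors of \cite{LWB} point out that a full characterization of global optimality is open. The obstacle is overfitting. When $n$ and the cluster sizes are proportional to $d$, fitting the noise lowers the cost of each group by order $d^2$, which is also the order of the cost of mixing two clusters. A sharp result must compare these two effects without losing a constant factor.

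\subsection{Our contributions}

We give the characterization in the proportional regime: $n/d\to1+\beta>1$, cluster sizes $O(d)$, a common fixed noise level, $\log K=o(d)$, and affinities bounded away from one.

First, we bound the sum of the top $d$ eigenvalues of $\sum_{i\in\Omega}z_iz_i^T$ simultaneously for all subsets with $|\Omega|\ge(1+\eps)d$ (Theorem \ref{thm:subset}). Up to $o(d^2)$, the sum is at most its value for equally many points from a single component, minus order $d$ for each point outside the majority cluster of $\Omega$.

Second, we prove that global minimizers make no errors if all clusters have at least $\alpha_*d$ points, or if they have asymptotically equal sizes $\alpha d$ with $\alpha>1$ (Theorem \ref{thm:exact}). In this regime we thus replace the error bound of Fact \ref{fact:lwb} by exact recovery, remove its restriction on the noise, and remove $K$ from the sample size per cluster.

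Third, we prove a converse for fixed $K$ (Theorem \ref{thm:converse} and Corollary \ref{cor}). Except possibly when all sizes are $(1+o(1))d$, one of the two conditions is necessary for recovery of every arrangement.

\subsection{Related Work}

\paragraph{Subspace clustering.}
Wang et al.\ \cite{WLSB} prove local convergence of the K-subspaces iteration on noiseless data, and Lipor et al.\ \cite{LHTB} analyze ensembles built from its first assignment step. Lerman and Zhang \cite{LZ} study global minimizers of $\ell_p$ versions of the objective with outliers, in fixed dimension. For K-means, Even, Giraud and Verzelen \cite{EGV} show that global minimizers succeed at a separation that is optimal up to constants. The closest result to ours is Fact \ref{fact:lwb}.

\paragraph{Spectra of subsets.}
The inequalities of \cite{LWB} and the asymptotics of Shmalo \cite{Sh} concern extreme eigenvalues over subsets of a single Gaussian sample. We need a sum of $d$ eigenvalues, for subsets that can mix an unbounded number of components.

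\paragraph{Random matrix tools.}
The number $\alpha_*$ is known in another role. It is the sampling ratio at which the spectrum of one component splits into two bulks \cite{SC,BS}. Mestre \cite{Me} computed the sum of the eigenvalues in a separated bulk by contour integration, and we repeat that calculation. We also use the deterministic version of Bru's eigenvalue diffusion \cite{Bru}. That such flows preserve majorization is in the spirit of Borcea and Br\"and\'en \cite{BB}, and comparison principles for Dyson-type flows appear in \cite{BDLL}. The new steps are the comparison of a mixture with one component and its strict, quantitative form.

\paragraph{Notation.}
Eigenvalues $\lambda_j$, singular values $s_j$ and the entries of spectral vectors are listed in decreasing order. We write $\phi_r(\xi)$ for the sum of the first $r$ entries of $\xi$, and $T_r(\xi)$ for the sum of the others. For a symmetric matrix, $\phi_r$ is applied to its eigenvalues, and $\phi=\phi_d$. We write $\xi\prec_w\eta$ if $\phi_r(\xi)\le\phi_r(\eta)$ for all $r$, and $\xi\prec\eta$ if the total sums also agree. Positive constants $c,C$ depend only on the fixed parameters. ``With high probability'' means with probability tending to one as $d\to\infty$.

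\section{Main Results}\label{sec:main}

\subsection{Concentration Inequality}

\begin{definition}[Low-rank Gaussian mixture]\label{def:model}
Let $C_1^\star,\dots,C_K^\star$ partition $[N]$ into sets of sizes $N_k\ge1$, and let $U_k^\star\in\R^{n\times d}$ have orthonormal columns. We observe
\[
z_i=U_k^\star a_i+\delta e_i,\qquad i\in C_k^\star,
\]
where all $a_i\sim\mathcal N(0,I_d)$ and $e_i\sim\mathcal N(0,I_n)$ are independent. The affinities are $\mu_{kl}=\|U_k^{\star T}U_l^\star\|_F/\sqrt d$, and $\mu_{\max}=\max_{k\ne l}\mu_{kl}$.
\end{definition}

\begin{assumption}\label{as}
The numbers $\delta,\beta,\eps,L>0$ are fixed, $d\to\infty$, and
\[
n/d\to1+\beta,\qquad N\ge d,\qquad \max_kN_k\le Ld,\qquad \log K=o(d),\qquad \mu_{\max}^2\le1-\eps .
\]
\end{assumption}

For $\Omega\subseteq[N]$, put
\[
S_\Omega=\sum_{i\in\Omega}z_iz_i^T,\qquad m(\Omega)=|\Omega|-\max_k|\Omega\cap C_k^\star|.
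\]
Let $G(\nu)$ be the expectation of $\phi(\sum_{i\le\nu}z_iz_i^T)$ for $\nu$ independent points from a single component. By the Marchenko--Pastur theorem (Fact \ref{fact:mp}), $G(\nu)/d^2$ has a limit $g(\alpha)$ whenever $\nu/d\to\alpha$. The function $g$ depends only on $\beta$ and $\delta$.

\begin{theorem}\label{thm:subset}
Under Assumption \ref{as}, there is $c>0$ such that, with high probability, every $\Omega\subseteq[N]$ with $|\Omega|\ge(1+\eps)d$ satisfies
\begin{equation}\label{eq:subset}
\phi(S_\Omega)\le d^2g(|\Omega|/d)-c\,d\,m(\Omega)+o(d^2),
\end{equation}
and every $k$ satisfies $\phi(S_{C_k^\star})=d^2g(N_k/d)+o(d^2)$. The error terms are uniform in $\Omega$ and $k$.
\end{theorem}

The proof is in Appendices \ref{app:flow}--\ref{app:subset}. We make two remarks.
\begin{itemize}
\item The set $\Omega$ may depend on the data in any way, and the subspaces may intersect.
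\item The second assertion shows that the leading term in \eqref{eq:subset} is attained. Some lower bound on $|\Omega|$ is needed: for $|\Omega|\le d$, $\phi(S_\Omega)$ is a trace, whose law does not depend on the labels.
\end{itemize}

\subsection{The Single-Component Profile}

The next theorem describes $g$. It is proved in Appendix \ref{app:profile}. Recall that $\alpha_*=((1+\delta^2)^{2/3}+\beta^{1/3}\delta^{4/3})^3>1$.

\begin{theorem}\label{thm:profile}
Fix $\beta,\delta>0$. The function $g$ is concave on $[0,\infty)$, continuously differentiable on $(1,\infty)$, and strictly concave on $(1,\alpha_*)$. Moreover,
\[
g(\alpha)=\begin{cases}\alpha\,(1+\delta^2(1+\beta)),&0\le\alpha\le1,\\ (1+\delta^2)(\alpha+\beta\delta^2),&\alpha\ge\alpha_*.\end{cases}
\]
\end{theorem}

\section{Application to K-Subspace Clustering}\label{sec:kss}

\subsection{Problem Setup and Formulation}

The K-subspace clustering problem is
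\begin{equation}\label{eq:kss}
\min_{U,C}\ F(U,C)=\sum_{k=1}^K\sum_{i\in C_k}\|z_i-U_kU_k^Tz_i\|^2,
\end{equation}
where each $U_k\in\R^{n\times d}$ has orthonormal columns and $C$ is a partition of $[N]$ into $K$ possibly empty parts. Minimizing over $U$ gives
\begin{equation}\label{eq:reduced}
\min_UF(U,C)=\sum_i\|z_i\|^2-\sum_k\phi(S_{C_k}).
\end{equation}
The clustering error $\ell(C,C^\star)$ is the fraction of misclustered points, minimized over relabelings of the parts.

\subsection{Global Optimality of the Loss Function}

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as} holds, together with one of the following:
\begin{itemize}
\item[(i)] $\liminf\min_kN_k/d\ge\alpha_*$;
\item[(ii)] $\max_k|N_k/d-\alpha|\to0$ for a fixed $\alpha>1$.
\end{itemize}
Then there is $c>0$ such that, with high probability, all feasible $(U,C)$ satisfy
\[
F(U,C)\ge\min_{V}F(V,C^\star)+c\,d\,N\,\ell(C,C^\star).
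\]
In particular, every global minimizer of \eqref{eq:kss} has zero clustering error.
\end{theorem}

The converse is proved in Appendix \ref{app:converse}.

\begin{theorem}\label{thm:converse}
Fix $K\ge2$ and $\beta,\delta>0$. Let $n/d\to1+\beta$ and $N_k/d\to\alpha_k\in(0,\infty)$, where $\alpha_1<\min\{\alpha_2,\alpha_*\}$ and $\alpha_2>1$. There are $\mu_0<1$ and $c>0$ such that, if $\mu_{12}\ge\mu_0$, then with high probability every global minimizer of \eqref{eq:kss} has clustering error at least $c$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $K\ge2$ and $\beta,\delta>0$. Let $n/d\to1+\beta$ and $N_k/d\to\alpha_k\in(0,\infty)$, where the $\alpha_k$ are not all equal to $1$. The following are equivalent.
\begin{itemize}
\item[(a)] For every sequence of arrangements with $\limsup\mu_{\max}<1$, with high probability $C^\star$ is the only optimal partition, up to relabeling.
\item[(b)] Either $\min_k\alpha_k\ge\alpha_*$, or $\alpha_1=\dots=\alpha_K>1$.
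\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:exact} shows that (b) implies (a). If (b) fails and $\max_k\alpha_k>1$, apply Theorem \ref{thm:converse} to a smallest and a largest cluster. If $\max_k\alpha_k\le1$, then $N<Kd$ for large $d$, and all partitions with parts of size at most $d$ have zero cost.
\end{proof}

\begin{exam}
Let $n=5d$ and $\delta=1$, so that the noise has five times the energy of the signal. Then $\alpha_*=32$. Cluster sizes $(2d,2d)$ and $(32d,400d)$ satisfy (a), while $(2d,400d)$ does not. Adding data to one cluster can therefore destroy recovery.
\end{exam}

\subsection{Proof Outline}

We deduce Theorem \ref{thm:exact} from Section \ref{sec:main} and one local estimate. Under (i) or (ii), Theorem \ref{thm:profile} gives a tangent line $\alpha\mapsto a_0\alpha+b_0$ of $g$, touching at a point larger than $1$, such that uniformly in $k$,
\[
g(N_k/d)=a_0N_k/d+b_0+o(1),\qquad g'(N_k/d)=a_0+o(1).
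\]
The existence of this common tangent is the role of the two conditions. Define
\[
\Psi(\Omega)=\phi(S_\Omega)-a_0d|\Omega|-b_0d^2 .
\]
By \eqref{eq:reduced}, an optimal partition maximizes $\sum_j\Psi(C_j)$.

For some $c_0>0$, with high probability,
\begin{equation}\label{eq:global}
\Psi(C_k^\star)=o(d^2)\ \text{ for all }k,\qquad \Psi(\Omega)\le-c_0d\,m(\Omega)+o(d^2)\ \text{ for all }\Omega .
\end{equation}
For $|\Omega|\ge(1+\eps)d$ this follows from Theorem \ref{thm:subset} and concavity. For smaller sets, use $\phi(S_\Omega)\le|\Omega|\max_i\|z_i\|^2=(g(1)+o(1))d|\Omega|$. By Theorem \ref{thm:profile}, the tangent lies strictly above $g(1)\alpha$ on $[0,1]$. After decreasing $\eps$, it does so on $[0,1+\eps]$, and also $\min_kN_k\ge(1+\eps)d$. Thus $\Psi(\Omega)\le-cd^2$ for the smaller sets, which proves \eqref{eq:global}.

The error $o(d^2)$ could hide $o(d)$ misplaced points. The next proposition, proved in Appendix \ref{app:local}, removes it near the true clusters.

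\begin{proposition}\label{prop:local}
Under the assumptions of Theorem \ref{thm:exact}, for every sufficiently small $c_0>0$ there is $\kappa>0$ such that the following holds with high probability. For all $k$, $D\subseteq C_k^\star$ and $H\subseteq[N]\setminus C_k^\star$ with $|D|+|H|\le\kappa d$,
\[
\Psi\big((C_k^\star\setminus D)\cup H\big)\le\Psi(C_k^\star)-\frac{c_0}2d|H|+\frac{c_0}8d|D|.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Given a partition $C$, assign to each part $C_j$ a most frequent true label $\pi(j)$, chosen arbitrarily if the part is empty. Call a point \emph{foreign} if its true label differs from the label of its part. There are $M=\sum_jm(C_j)$ foreign points.

If a label is assigned to no part, all of its points are foreign, and there are at least $d$ of them. So at most $M/d$ labels are unassigned. Hence at most $M/d$ labels are assigned more than once, and at most $2M/d$ parts share their label with another part. In particular, $N\ell(C,C^\star)\le(1+L)M$.

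Call $C_j$ \emph{regular} if its label is not shared and $|C_j\triangle C^\star_{\pi(j)}|\le\kappa d$. For parts with unshared labels, these symmetric differences consist of foreign points, and each point lies in at most two of them. Thus at most $2M/d+2M/(\kappa d)$ parts are not regular. Also, the sets $C^\star_{\pi(j)}\setminus C_j$ of the regular parts have total size at most $M$.

Apply Proposition \ref{prop:local} to the regular parts, and \eqref{eq:global} to the remaining parts and true clusters. This gives
\[
\sum_j\Psi(C_j)-\sum_k\Psi(C_k^\star)\le-\frac{c_0}2dM+\frac{c_0}8dM+\frac Md\,o(d^2)\le-\frac{c_0}4dM .
\]
The theorem follows from \eqref{eq:reduced}.
\end{proof}

\section{Conclusions and Limitations}

In the regime of Assumption \ref{as}, the K-subspaces objective identifies equal clusters of size $\alpha d$, $\alpha>1$, at any noise level. For a fixed number of clusters with unequal limiting sizes, it identifies every separated arrangement exactly when the smallest ratio reaches $\alpha_*$.

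The criterion is sharp over all arrangements, and a particular arrangement may be recovered below it. It describes this objective and is not an information-theoretic limit. Unlike \cite{LWB}, we require proportional dimensions and a common noise level. We do not treat the case where all sizes are $(1+o(1))d$, or the cost of computing a minimizer.

\appendix
\section{Proofs for Section \ref{sec:main}}

Throughout the appendices $t=\delta^2$, $\Pi_k=U_k^\star U_k^{\star T}$ and $\Sigma_k=\Pi_k+tI$. The letter $W$ denotes a matrix of independent standard Gaussians.

\subsection{A Deterministic Flow}\label{app:flow}

For a nonnegative vector with $\xi_r>\xi_{r+1}$, define
\[
Q_r(\xi)=\sum_{a\le r<b}\frac{\xi_a+\xi_b}{\xi_a-\xi_b}.
\]

\begin{lemma}\label{lem:contact}
Let $\xi\prec_w\eta$ be nonnegative vectors with $\phi_r(\xi)=\phi_r(\eta)$ and $\eta_r>\eta_{r+1}$. Then $\xi_r>\xi_{r+1}$ and $Q_r(\xi)\le Q_r(\eta)$. If $\xi\prec\eta$, then
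\[
Q_r(\eta)-Q_r(\xi)\ge2\eta_1^{-3}\min\{\phi_r(\eta),T_r(\eta)\}\,(\|\eta\|^2-\|\xi\|^2).
\]
\end{lemma}

\begin{proof}
The hypotheses give $(\xi_a)_{a\le r}\prec(\eta_a)_{a\le r}$ and $(\xi_b)_{b>r}\prec_w(\eta_b)_{b>r}$. Hence $\xi_r\ge\eta_r>\eta_{r+1}\ge\xi_{r+1}$. For $x>y\ge0$, the function $(x+y)/(x-y)$ is increasing in $y$. Its second derivatives in $x$ and in $y$ are $4y/(x-y)^3$ and $4x/(x-y)^3$. Replace the first $r$ entries of $\xi$ by those of $\eta$, and then replace the others. By Karamata's inequality, neither step decreases $Q_r$.

If $\xi\prec\eta$, the functions of one variable used in the two steps have second derivatives at least $4T_r(\eta)/\eta_1^3$ and $4\phi_r(\eta)/\eta_1^3$. Subtracting the corresponding quadratics before applying Karamata's inequality gives the stated bound.
\end{proof}

For integers $q\le p$, consider the \emph{$(q,p)$-flow}
\begin{equation}\label{eq:flow}
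\dot\xi_a=p-q+1+\sum_{b\ne a}\frac{2\xi_a}{\xi_a-\xi_b},\qquad \xi_1>\dots>\xi_q>0 .
\end{equation}
In the variables $s_a=\sqrt{\xi_a}$ it reads $\dot s=\nabla\mathcal E(s)$, where
\[
\mathcal E(s)=\frac{p-q+1}2\sum_a\log s_a+\frac12\sum_{a<b}\big(\log(s_a-s_b)+\log(s_a+s_b)\big)
\]
is concave. The gradient ascent flow of a closed concave function is a Euclidean contraction, is defined for initial points in the closure of the domain, and lies in the domain at all positive times \cite[Chapter III]{Br}. We may therefore allow ties and zeros at time $0$. Summing \eqref{eq:flow} gives
\begin{equation}\label{eq:sums}
\frac d{d\tau}\phi_r(\xi)=rp+Q_r(\xi),\qquad \frac d{d\tau}\sum_a\xi_a=qp,\qquad \frac d{d\tau}\|\xi\|^2=2(p+q-1)\sum_a\xi_a .
\end{equation}

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(a)] The solution from $0$ is $\tau\xi^{q,p}$, where $\xi^{q,p}$ lists the zeros of the Laguerre polynomial $L_q^{(p-q)}$. They are distinct and lie in $(0,7p]$.
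\item[(b)] The flow preserves the coordinatewise order. Each $\xi_a(\tau)/\tau$ is nonincreasing, and $s_1(\tau)\le s_1(0)+\sqrt{7p\tau}$.
\item[(c)] If $X$ is a fixed $p\times q$ or $q\times p$ matrix and $s(0)=s(X)$, then $\E\|s(X+\sqrt\tau W)-s(\tau)\|^2\le4q\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Laguerre differential equation, evaluated at the zeros, says that the right side of \eqref{eq:flow} at $\xi^{q,p}$ equals $\xi^{q,p}_a$. That right side is homogeneous of degree zero. For the bound on the zeros, see \cite[\S6.31]{Sz}.

(b) The right side of \eqref{eq:flow} is increasing in each $\xi_b$ with $b\ne a$, so Kamke's comparison theorem for cooperative systems applies. By homogeneity, $\xi(\tau)/\tau$ is the value at time $1$ of the solution from $\xi(0)/\tau$, so it is nonincreasing. Adding a positive constant to all $s_a$ decreases every coordinate of $\nabla\mathcal E$. Hence $s_1(0)+(\tau\xi_a^{q,p})^{1/2}$ is a supersolution, which gives the last claim.

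(c) By transposition and continuity, assume that $X$ is $p\times q$ with distinct positive singular values. Append a zero row and add a matrix Brownian motion. By \cite{Bru}, the singular values $\tilde s$ stay distinct and positive and satisfy $d\tilde s=\nabla\mathcal E(\tilde s)d\tau+dB$, with $B$ a standard Brownian motion in $\R^q$. It\^o's formula, concavity of $\mathcal E$ and localization give $\E\|\tilde s(\tau)-s(\tau)\|^2\le q\tau$. Deleting the extra row moves the vector of singular values by at most the norm of that row, whose mean square is $q\tau$.
\end{proof}

\subsection{The Noiseless Comparison}

Fix $\nu>d$ and arbitrary labels $k_1,\dots,k_\nu$. Let $X\in\R^{n\times\nu}$ have independent columns $U^\star_{k_i}a_i$. Let $\xi^*$ be $\xi^{d,\nu}$, padded with zeros as needed. By \eqref{eq:sums},
\begin{equation}\label{eq:lag}
\sum_a\xi_a^*=\nu d,\qquad\|\xi^*\|^2=\nu d(\nu+d-1),\qquad \phi_r(\xi^*)=rd+Q_r(\xi^*)\quad(r<d).
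\end{equation}
In the last identity $\xi^*$ is padded to length $\nu$, and the zeros contribute $r(\nu-d)$ to $Q_r$.

Let $\mathcal K$ be the convex set of matrices $Y\in\R^{n\times\nu}$ such that $\phi_r(Y^TY)\le\phi_r(\xi^*)$ for $r\in\{1,\dots,d-1,\nu\}$. Equivalently, the spectrum of $Y^TY$ is weakly majorized by $\xi^*$.

\begin{lemma}\label{lem:noiseless}
The Frobenius projection $\bar X$ of $X$ onto $\mathcal K$ satisfies $\E\|X-\bar X\|_F^2\le d$, and $s_a(\bar X)\le s_a(X)$ for all $a$.
\end{lemma}

\begin{proof}
\emph{The projection.} Let $\xi,\bar\xi\in\R^\nu$ be the spectra of $X^TX$ and $\bar X^T\bar X$. Almost surely $\xi_d>0$, since each column avoids any given subspace of dimension less than $d$. By orthogonal invariance of $\mathcal K$, the matrices $X$ and $\bar X$ have a common ordered singular value decomposition.

Call $r\in\{1,\dots,d-1,\nu\}$ \emph{tight} if $\phi_r(\bar\xi)=\phi_r(\xi^*)$. For tight $r<d$, Lemma \ref{lem:contact} gives $\bar\xi_r>\bar\xi_{r+1}$, so all active constraints are differentiable. The Karush--Kuhn--Tucker conditions give $\sqrt{\xi_a}=(1+\sum_{r\ge a}w_r)\sqrt{\bar\xi_a}$, with multipliers $w_r\ge0$ supported on tight indices. Thus
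\begin{equation}\label{eq:kkt}
\bar\xi_a=(1-h_a)^2\xi_a,\qquad 1>h_1\ge\dots\ge h_\nu\ge h_{\nu+1}:=0,
\end{equation}
and $h_r>h_{r+1}$ only for tight $r$. In particular, $\xi_b/\xi_a\le\bar\xi_b/\bar\xi_a$ when $a<b$ and $\xi_a>0$. For tight $r$, Lemma \ref{lem:contact} and \eqref{eq:lag} now give
\begin{equation}\label{eq:tight}
rd+Q_r(\xi)\le rd+Q_r(\bar\xi)\le rd+Q_r(\xi^*)=\phi_r(\bar\xi).
\end{equation}
This includes $r=\nu$, with $Q_\nu=0$.

\emph{Derivatives.} Write $\nabla$ and $\Delta$ for the gradient and Laplacian in $\mathbf a=(a_1,\dots,a_\nu)$. Let $v_a$ be orthonormal eigenvectors of $X^TX$. The vectors $y_a=Xv_a$ are orthogonal, with $\|y_a\|^2=\xi_a$. If $\xi_r>\xi_{r+1}$ or $r=\nu$, second-order eigenvalue perturbation gives
\begin{equation}\label{eq:lap}
\tfrac12\Delta\phi_r(X^TX)=rd+\sum_{a\le r<b}\frac{\sum_i\|\Pi_{k_i}(v_{b,i}\,y_a+v_{a,i}\,y_b)\|^2}{\xi_a-\xi_b}\le rd+Q_r(\xi).
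\end{equation}
The inequality follows by dropping the projections.

Let $\mathcal H=\frac12\|X-\bar X\|_F^2$. As a function of $\mathbf a$ it has a Lipschitz gradient, and $\langle\mathbf a,\nabla\mathcal H\rangle=\langle X,X-\bar X\rangle=\sum_ah_a\xi_a$. Fix a point where $\mathcal H$ is twice differentiable and $\xi_d>0$. Cut $[\nu]$ after each tight $r<d$ into at most $d$ blocks. On each block $J$, $h$ has a constant value $h_J$. Let $\Xi_J$ and $\bar\Xi_J$ be the sums of $\xi$ and $\bar\xi$ over $J$. These sums are positive, and $\Xi_J$ is smooth near the fixed point.

For a nearby matrix, rescale the singular values in each block so that their squares sum to the fixed number $\bar\Xi_J$. The result lies in $\mathcal K$, because tight constraints remain equalities and the others remain strict. So $\frac12\sum_J(\Xi_J^{1/2}-\bar\Xi_J^{1/2})^2$ is a smooth local upper bound for $\mathcal H$, with equality at the fixed point. Since $\|\nabla\Xi_J\|^2\le4\Xi_J$ and $\bar\Xi_J\le\Xi_J$,
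\[
\Delta\mathcal H\le d+\sum_J\frac{h_J}2\Delta\Xi_J=d+\sum_{r\text{ tight}}\frac{h_r-h_{r+1}}2\,\Delta\phi_r(X^TX)\le d+\sum_ah_a\bar\xi_a,
\]
where the last step uses \eqref{eq:lap} and \eqref{eq:tight}.

Gaussian integration by parts gives $\E\langle\mathbf a,\nabla\mathcal H\rangle=\E\Delta\mathcal H$, so $\E\sum_ah_a(\xi_a-\bar\xi_a)\le d$. By \eqref{eq:kkt}, $h_a(\xi_a-\bar\xi_a)\ge h_a^2\xi_a$, and $\sum_ah_a^2\xi_a=\|X-\bar X\|_F^2$.
\end{proof}

\subsection{Adding the Noise}

In this subsection $(1+\eps)d\le\nu\le L'd$ for a fixed $L'$. We use the $(q,p)$-flow with $q=\min\{n,\nu\}$ and $p=\max\{n,\nu\}$. Let $\xi^*(\tau)$ be its solution from $\xi^*$, and put $u=d/n$. The entries of $\xi^*(\tau)$ sum to $n\nu(u+\tau)$.

\begin{lemma}\label{lem:strong}
Let $\xi\prec\xi^*$ in $\R^q$ and $\mathcal M=\|\xi^*\|^2-\|\xi\|^2$. For a sufficiently small constant $c>0$, define $\theta\in[1/2,1]$ and $\sigma$ by
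\[
\theta=1-c\mathcal M/d^3,\qquad\theta(u+\sigma)=u+t .
\]
Then the solution from $\xi$ satisfies $\xi(t)\prec\theta\,\xi^*(\sigma)$.
\end{lemma}

\begin{proof}
We have $0\le\mathcal M\le Cd^3$. If $\mathcal M=0$ then $\xi=\xi^*$, so assume $\mathcal M>0$. By \eqref{eq:sums}, $\|\xi^*(\tau)\|^2-\|\xi(\tau)\|^2=\mathcal M$ for all $\tau$.

We use the following principle twice. Majorization between two smooth curves with equal total sums persists if, whenever it holds with equality at some $r<q$, the difference of the $r$-th partial sums has a strictly positive derivative.

First, $\xi(\tau)\prec\xi^*(\tau)$ for all $\tau$. For two different starting points with distinct positive entries, one majorizing the other, the principle applies by \eqref{eq:sums} and Lemma \ref{lem:contact}. For our starting points, add a small multiple of $(q,q-1,\dots,1)$ to both and pass to the limit.

Next, for $\tau\in[t/2,t]$ and $k_0=c'\mathcal M/d^3$, define
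\[
\theta(\tau)=1-k_0(\tau-t/2),\qquad\theta(\tau)(u+\sigma(\tau))=u+\tau,\qquad\eta(\tau)=\theta(\tau)\,\xi^*(\sigma(\tau)).
\]
Then $\eta(t/2)=\xi^*(t/2)$, and $\eta(\tau)$ and $\xi(\tau)$ have equal sums. If $c'$ is small, then $\theta\ge1/2$, $\tau\le\sigma\le C$, and $\eta_1\le Cd$ by Lemma \ref{lem:flow}(b). Since $\|\xi^*(\sigma)\|\ge\|\xi^*(\tau)\|$, we also have
\[
\|\eta(\tau)\|^2-\|\xi(\tau)\|^2\ge\mathcal M-Ck_0d^3\ge\mathcal M/2 .
\]

Write $\phi_r^*$ and $T_r^*$ for $\phi_r$ and $T_r$ of $\xi^*(\sigma)$, and use primes for derivatives in $\sigma$. Since $\theta\dot\sigma=1+k_0(u+\sigma)$ and $Q_r$ is scale invariant,
\[
\frac d{d\tau}\phi_r(\eta)=rp+Q_r(\eta)-k_0Y_r,\qquad Y_r=\phi_r^*-(u+\sigma)(\phi_r^*)'=(u+\sigma)(T_r^*)'-T_r^* .
\]
The first expression gives $Y_r\le\phi_r^*$. By Lemma \ref{lem:flow}(b), $(T_r^*)'\le T_r^*/\sigma$, so the second gives $Y_r\le(2u/t)T_r^*$. If $\xi(\tau)\prec\eta(\tau)$ with equality at $r<q$, Lemma \ref{lem:contact} therefore yields
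\[
\frac d{d\tau}\big(\phi_r(\eta)-\phi_r(\xi)\big)\ge\min\{\phi_r^*,T_r^*\}\,\big(c\mathcal M/d^3-Ck_0\big)>0
\]
for small $c'$. Hence $\xi(t)\prec\eta(t)$.
\end{proof}

The vector $\theta\xi^*(\sigma)$ corresponds to a single component whose covariance has been moved towards a multiple of the identity. The next lemma shows that this strictly lowers $\phi$.

\begin{lemma}\label{lem:white}
For $W\in\R^{n\times\nu}$ and $\theta\in[0,1]$,
\[
\E\phi\big(W^T(\theta\Sigma_1+(1-\theta)(u+t)I)W\big)\le G(\nu)-c(1-\theta)d^2 .
\]
\end{lemma}

\begin{proof}
The left side is convex in $\theta$ and equals $G(\nu)$ at $\theta=1$. So it suffices to treat $\theta=0$.

Let $A=W^T\Sigma_1W$, and let $P$ project onto the top $d$ eigenvectors of $W^TW$. The left singular vectors of $W$ may be taken Haar distributed and independent of $W^TW$. Hence $\E\tr AP=(u+t)\E\phi(W^TW)$, which is the left side at $\theta=0$.

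Split $A-\lambda_d(A)I=A_+-A_-$ into its positive and negative parts. Then $\phi(A)-\tr AP=\tr A_+P^\perp+\tr A_-P$, and therefore
\[
\|PAP^\perp\|_F^2\le2\|A_+P^\perp\|_F^2+2\|PA_-\|_F^2\le2\|A\|\,(\phi(A)-\tr AP).
\]
Conditionally on the spectrum $\lambda$ of $W^TW$, we have $\|A\|\le(1+t)\lambda_1$ and
\[
\E\|PAP^\perp\|_F^2=\phi_d(\lambda)\,T_d(\lambda)\,\frac{d(n-d)}{n(n-1)(n+2)} .
\]
Since $q\ge(1+c)d$, the Marchenko--Pastur law and the standard bound on $\|W\|$ give $\phi_d(\lambda),T_d(\lambda)\ge cd^2$ and $\lambda_1\le Cd$ with probability at least $1/2$. Thus $\E\phi(A)-\E\tr AP\ge cd^2$.
\end{proof}

\begin{proposition}\label{prop:fixed}
Let $S=\sum_{i\le\nu}z_iz_i^T$ for independent points with fixed labels, where $(1+\eps)d\le\nu\le L'd$ and $\mu_{\max}^2\le1-\eps$. If $m$ of the points lie outside a most frequent component, then
\[
\E\phi(S)\le G(\nu)-c\,d\,m+Cd^{3/2}.
\]
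\end{proposition}

\begin{proof}
Use the notation of Lemma \ref{lem:noiseless}. Each point has a different label from at least $m$ others, so
\[
\E\|\xi\|^2=\nu d(d+2)+\sum_{i\ne j}\tr\Pi_{k_i}\Pi_{k_j}\le\nu d(\nu+d+1)-\eps d\nu m .
\]
Regard $\bar\xi$ as a vector in $\R^q$. Since $\bar\xi\prec_w\xi^*$, there is $\tilde\xi\prec\xi^*$ with $\tilde\xi\ge\bar\xi$ coordinatewise \cite[5.A.9]{MOA}. It satisfies $\|\tilde\xi\|^2\le\|\xi\|^2+2\xi_1^*(\nu d-\|\bar X\|_F^2)$. Since $\E\|X\|_F^2=\nu d$, Lemma \ref{lem:noiseless} bounds the expectation of the last term by $Cd^{5/2}$. With \eqref{eq:lag}, the quantity $\mathcal M=\|\xi^*\|^2-\|\tilde\xi\|^2$ thus satisfies
\begin{equation}\label{eq:M}
\E\mathcal M\ge\eps d^2m-Cd^{5/2}.
\end{equation}

The Euclidean norm of the top $d$ singular values is $1$-Lipschitz, both in the vector of singular values and in the matrix. Below, its $L^2$ norm is always $O(d)$. So an $L^2$ error of $O(\sqrt d)$ in the singular values changes $\E\phi$ by $O(d^{3/2})$. Lemmas \ref{lem:noiseless}, \ref{lem:flow}(b,c) and \ref{lem:strong} now give
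\[
\E\phi(S)\le\E\phi(\tilde\xi(t))+Cd^{3/2}\le\E\big[\theta\,\phi(\xi^*(\sigma))\big]+Cd^{3/2},
\]
where $\theta=1-c\mathcal M/d^3$ and $\theta(u+\sigma)=u+t$.

For a fixed bounded $\sigma$, apply Lemma \ref{lem:flow}(c) first to a $d\times\nu$ Gaussian signal and then to noise of variance $\sigma$. This gives $\phi(\xi^*(\sigma))=\E\phi(W^T(\Pi_1+\sigma I)W)+O(d^{3/2})$, uniformly in $\sigma$. Since $\theta(\Pi_1+\sigma I)=\theta\Sigma_1+(1-\theta)(u+t)I$, Lemma \ref{lem:white} gives
\[
\theta\,\phi(\xi^*(\sigma))\le G(\nu)-c\mathcal M/d+Cd^{3/2}.
\]
Take expectations and use \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subset}}\label{app:subset}

Fix $\Omega$, and write $\nu=|\Omega|$ and $m=m(\Omega)$. The function $\phi$ is convex and $\sqrt d$-Lipschitz in the Frobenius norm, and $\E\|S_\Omega-\E S_\Omega\|_F^2\le C\nu d^2$. Hence
\[
0\le\E\phi(S_\Omega)-\phi(\E S_\Omega)\le Cd^{3/2}\sqrt\nu,\qquad\phi(\E S_\Omega)=(1+t)\nu d-\frac12\min_P\sum_{i\in\Omega}\|P-\Pi_{k_i}\|_F^2,
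\]
where $P$ ranges over rank-$d$ orthogonal projections and $k_i$ is the label of $i$.

For a single component this gives $0\le G(\nu)/(\nu d)-(1+t)\le C\sqrt{d/\nu}$. The convergence of $G/d^2$ to $g$ is locally uniform, because $0\le G(\nu+1)-G(\nu)\le Cd$. Together these facts give $G(\nu)=d^2g(\nu/d)+o(\nu d)$ uniformly in $\nu\ge d$.

Since $\|\Pi_k-\Pi_l\|_F^2\ge2\eps d$, at most one label $k$ has $\|P-\Pi_k\|_F^2<\eps d/2$. So $\phi(\E S_\Omega)\le(1+t)\nu d-\eps dm/4$. Also $m\ge\nu-Ld$. For a large constant $L'$ and $\nu\ge L'd$, it follows that $\E\phi(S_\Omega)\le G(\nu)-\eps dm/8$. With Proposition \ref{prop:fixed}, for all $\nu\ge(1+\eps)d$,
\[
\E\phi(S_\Omega)\le d^2g(\nu/d)-c\,d\,m+o(\nu d).
\]

If $f\ge0$ and $\sqrt f$ is a $\sqrt{1+t}$-Lipschitz function of a standard Gaussian vector, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\mathbb P\big(|f-\E f|>C(v\sqrt{\E f}+v^2)\big)\le2e^{-v^2},\qquad v\ge1 .
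\end{equation}
Apply this to $f=\phi(S_\Omega)$ with $v^2=2\nu\log N$. Since $\E f\le C\nu d$ and $\log N=o(d)$, the deviation is $o(\nu d)$. There are at most $N^\nu$ sets of size $\nu$, so the total failure probability is $O(1/N)$. Finally, $\nu\le m+Ld$ gives $o(\nu d)=o(dm)+o(d^2)$. This proves both assertions. \qed

\subsection{Proof of Theorem \ref{thm:profile}}\label{app:profile}

Put $\ell_1=1+t$, $\ell_2=t$ and
\[
f(x)=\alpha x+\frac{\ell_1x}{x-\ell_1}+\frac{\beta\ell_2x}{x-\ell_2},\qquad f'(x)=\alpha-\frac{\ell_1^2}{(x-\ell_1)^2}-\frac{\beta\ell_2^2}{(x-\ell_2)^2}.
\]
We use the Marchenko--Pastur theorem, the description of the support in \cite{SC}, and the exact separation theorem of \cite{BS}. In our normalization they read as follows.

\begin{fact}\label{fact:mp}
Let $\Gamma$ be the Gram matrix of $\nu$ independent points from one component, where $\nu/d\to\alpha>0$. The measure $d^{-1}\sum_a\delta_{\lambda_a(\Gamma)/d}$ converges weakly in probability to a compactly supported measure $\rho_\alpha$. On $(0,\infty)$ this measure has no atoms and has mass $\min\{\alpha,1+\beta\}$.

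For $\im\zeta>0$ we have $\int(\lambda-\zeta)^{-1}d\rho_\alpha=-1/x(\zeta)$, where $x(\zeta)$ is the unique solution of $f(x)=\zeta$ with $\im x>0$. The function $x$ extends continuously to $(0,\infty)$. A point $\zeta>0$ is outside the support exactly when $\zeta=f(x)$ for a real $x$ with $f'(x)>0$, and then $x=x(\zeta)$. If this $x$ lies in $(\ell_2,\ell_1)$, then with high probability exactly $d$ eigenvalues of $\Gamma/d$ exceed $\zeta$.
\end{fact}

For $\nu\le d$, $\phi(\Gamma)$ is the trace, which gives the formula on $[0,1]$. Let $\alpha>1$. The bound $\E\tr\Gamma^2=O(d^3)$ provides uniform integrability, so
\begin{equation}\label{eq:g}
g(\alpha)=\min_\omega\Big\{\omega+\int(\lambda-\omega)_+\,d\rho_\alpha\Big\}.
\end{equation}
The minimum is attained when $\rho_\alpha((\omega,\infty))=1$.

\emph{The support.} Outside $[\ell_2,\ell_1]$, $f'$ is positive on two half-lines, which $f$ maps onto half-lines. On $(\ell_2,\ell_1)$, $f'$ is concave with maximum $\alpha-\alpha_*$. Thus the support in $(0,\infty)$ is an interval if $\alpha\le\alpha_*$. If $\alpha>\alpha_*$, it has one gap, with mass $1$ above the gap.

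Let $e(\alpha)=\sup\{\omega:\rho_\alpha([\omega,\infty))\ge1\}$. Weak convergence, together with exact separation when there is a gap, gives
\begin{equation}\label{eq:edge}
\lambda_j(\Gamma)/d\to e(\alpha)\ \text{ in probability, whenever }\nu/d\to\alpha>1\text{ and }d-o(d)\le j\le d .
\end{equation}
As this holds along every such sequence, $e$ is continuous.

Choose $\omega$ inside the gap if $\alpha>\alpha_*$, and $\omega=e(\alpha)$ if $\alpha<\alpha_*$. In the second case $x(\omega)$ is not real. Indeed,
\[
\im f(x)=\im x\,\big(\alpha-\ell_1^2|x-\ell_1|^{-2}-\beta\ell_2^2|x-\ell_2|^{-2}\big),
\]
so a real value would satisfy $f'(x(\omega))\ge0$, and $\omega$ would not be interior to the support. In both cases $x(\omega)$ is therefore a simple root of the real cubic equation $f(x)=\omega$.

Take a path in the upper half-plane from $\omega$ to a real point $R$ to the right of the support. Near this path $x$ is analytic in $(\alpha,\zeta)$, and
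\begin{equation}\label{eq:contour}
1=-\frac1\pi\im\int_\omega^R\frac{d\zeta}x,\qquad g(\alpha)=\omega-\frac1\pi\im\int_\omega^R\frac{\zeta-\omega}x\,d\zeta .
\end{equation}

\emph{The case $\alpha>\alpha_*$.} Substitute $\zeta=f(x)$ and integrate by parts. The boundary terms are real, and the path in the $x$-plane passes over the single pole $\ell_1$. Hence
\[
g(\alpha)-\omega=\frac12\operatorname*{Res}_{x=\ell_1}\frac{(f(x)-\omega)^2}{x^2}=\ell_1(\alpha+\beta\ell_2)-\omega .
\]

\emph{The derivatives.} Differentiating $f(x)=\zeta$ gives $\partial_\alpha x=-x\,\partial_\zeta x$. So $\partial_\alpha(1/x)=\partial_\zeta\log x$ and $\partial_\alpha\log x=-\partial_\zeta x$. The expression in \eqref{eq:g} is stationary in $\omega$, and $x>0$ in the gap. Integration by parts in \eqref{eq:contour} therefore gives, for $\alpha\ne\alpha_*$,
\[
g'(\alpha)=\frac1\pi\im\int_{e(\alpha)}^R\log x\,d\zeta .
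\]
The equation $f(x)=\zeta$ keeps $x$ away from $0$ and $\infty$ on the path, locally uniformly in $\alpha$. By dominated convergence the right side is continuous at $\alpha_*$ too. Thus $g\in C^1(1,\infty)$.

For $1<\alpha<\alpha_*$, write $x(\omega)=|x|e^{i\vartheta}$ with $0<\vartheta<\pi$. Differentiating the first identity in \eqref{eq:contour} gives $e'(\alpha)=|x|\vartheta/\sin\vartheta$. Therefore
\[
g''(\alpha)=\frac1\pi\big(\im x(\omega)-e'(\alpha)\vartheta\big)=\frac{|x|}\pi\Big(\sin\vartheta-\frac{\vartheta^2}{\sin\vartheta}\Big)<0 .
\]
So $g$ is concave on $[1,\infty)$. The trace bound $g(\alpha)\le\alpha g(1)$ shows that the slope does not increase at $\alpha=1$. \qed

\section{Proofs for Section \ref{sec:kss}}

\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}

For $S\succeq0$, define the gain from adding one point, and its mean, by
\[
\Lambda(S,z)=\phi(S+zz^T)-\phi(S),\qquad\Lambda_l(S)=\E_{z\sim\mathcal N(0,\Sigma_l)}\Lambda(S,z).
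\]

\begin{lemma}\label{lem:stable}
For all $\eps_1,C_1>0$ there is $\gamma>0$ with the following property. If $S,S'\succeq0$, $\lambda_d(S)\le C_1d$, $\operatorname{rank}(S-S')\le\gamma d$ and $|\lambda_d(S)-\lambda_d(S')|\le\gamma d$, then $|\Lambda_l(S)-\Lambda_l(S')|\le\eps_1d$ for all $l$.
\end{lemma}

\begin{proof}
Let $\chi$ be Krein's spectral shift function, that is, the indicator of $\bigcup_a[\lambda_a(S),\lambda_a(S+zz^T))$. By interlacing these intervals are disjoint, and
\[
\Lambda(S,z)=\|z\|^2-\int_0^{\lambda_d(S)}\chi .
\]
Let $\lambda=\lambda_d(S)$. In the same formula for $S'$, replacing the upper limit by $\lambda$ costs at most $\gamma d$.

Put $y=\vartheta d$ with $\vartheta\in(0,1)$, and let $\mathcal P_y$ be the Poisson kernel. Replacing $\chi$ by $\chi*\mathcal P_y$ changes the integral over $[0,\lambda]$ by at most
\[
\|1_{[0,\lambda]}-1_{[0,\lambda]}*\mathcal P_y\|_{L^1}\le C\vartheta\log(2+C_1/\vartheta)\,d .
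\]
For $\zeta=x+iy$, the matrix determinant lemma gives $\pi(\chi*\mathcal P_y)(x)=\arg w$, where $w=1+z^T(S-\zeta)^{-1}z$. Define $w'$ in the same way from $S'$. Both arguments lie in $[0,\pi]$, so $|\arg w-\arg w'|\le\pi|w-w'|/|w|$.

Now $1/w=1-z^T(S+zz^T-\zeta)^{-1}z$ has $L^2$ norm at most $C/\vartheta$. The difference of the resolvents of $S$ and $S'$ has rank at most $\gamma d$ and norm at most $2/y$, so $\|w-w'\|_{L^2}\le C\gamma/\vartheta$. Altogether,
\[
|\Lambda_l(S)-\Lambda_l(S')|\le Cd\,\big(\gamma+\vartheta\log(2+C_1/\vartheta)+C_1\gamma/\vartheta^2\big).
\]
Choose first $\vartheta$ and then $\gamma$ small.
\end{proof}

Let $c_0$ be at most the constant $c$ in Proposition \ref{prop:fixed} for $L'=L+1$. Put $\eps_1=c_0/48$ and $S_k=S_{C_k^\star}$. With high probability $\lambda_d(S_k)\le\tr S_k/d\le C_1d$ for all $k$. Take $\gamma$ from Lemma \ref{lem:stable}, and let $h=\lfloor\kappa d\rfloor$ for a small constant $\kappa\le\gamma/2$.

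\emph{Step 1: small modifications preserve the mean gains.} We claim that, with high probability,
\begin{equation}\label{eq:rigid}
\lambda_{d-h}(S_k)-\lambda_d(S_{C_k^\star\setminus D})\le\gamma d\qquad\text{for all }k\text{ and all }D\subseteq C_k^\star\text{ with }|D|\le h .
\end{equation}
If $\kappa$ is small and $d$ is large, the medians of the two eigenvalues differ by at most $\gamma d/2$. Otherwise a sequence with $\kappa\to0$ and $d\to\infty$, along which $N_k/d$ converges, would contradict \eqref{eq:edge}. The square roots of the eigenvalues are Lipschitz in the data, and the medians are $O(d)$. So each eigenvalue is within $\gamma d/4$ of its median, except with probability $2e^{-c\gamma^2d}$. There are at most $K\exp(\kappa d\log(eL/\kappa))$ pairs $(k,D)$, which proves \eqref{eq:rigid} for small $\kappa$.

Let $S'$ be $S_{C_k^\star\setminus D}$ plus any positive semidefinite matrix of rank at most $h$. Both $\lambda_d(S')$ and $\lambda_d(S_k)$ lie between the two eigenvalues in \eqref{eq:rigid}. Lemma \ref{lem:stable} gives
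\begin{equation}\label{eq:near}
|\Lambda_l(S')-\Lambda_l(S_k)|\le\eps_1d\qquad\text{for all }l .
\end{equation}

\emph{Step 2: the mean gains at a true cluster.} Let $\Phi_{kl}$ be the expectation of $\phi(S_k+\sum_{j\le h}y_jy_j^T)$ over auxiliary independent points $y_j\sim\mathcal N(0,\Sigma_l)$. Adding these points one at a time and using \eqref{eq:near} gives
\[
|\Phi_{kl}-\phi(S_k)-h\Lambda_l(S_k)|\le\eps_1dh .
\]
Inequality \eqref{eq:conc} applies to $\Phi_{kl}$, whose square root is an $L^2$ norm of Lipschitz functions. Taking $v^2=3\log N$ shows that, with high probability, all $\Phi_{kl}$ and $\phi(S_k)$ are within $o(d^2)$ of their means.

We have $\E\Phi_{kk}=G(N_k+h)$. For $l\ne k$, Proposition \ref{prop:fixed} gives $\E\Phi_{kl}\le G(N_k+h)-c_0dh+o(d^2)$. Since $g\in C^1(1,\infty)$ and $g'(N_k/d)=a_0+o(1)$, we also have $|G(N_k+h)-G(N_k)-a_0dh|\le\eps_1dh$ for small $\kappa$ and large $d$. Combining these bounds with \eqref{eq:near}, every matrix $S'$ from Step 1 satisfies
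\begin{equation}\label{eq:gains}
\Lambda_k(S')\ge(a_0-4\eps_1)d,\qquad\Lambda_l(S')\le(a_0-c_0+4\eps_1)d\quad(l\ne k).
\end{equation}

\emph{Step 3: the actual gains.} The gradient of $\Lambda(S,\cdot)$ at $z$ has norm at most $2\|z\|$. The Maurey--Pisier inequality \cite{Pi} states that $\E e^{v(f-\E f)}\le\E e^{\pi^2v^2\|\nabla f\|^2/8}$ for a locally Lipschitz function $f$ of a standard Gaussian vector. Uniformly in $S$ and $l$, it gives
\[
\E_{z\sim\mathcal N(0,\Sigma_l)}\,e^{v(\Lambda(S,z)-\Lambda_l(S))}\le e^{Cv^2d},\qquad|v|\le c .
\]

Fix $(k,D,H)$ with $j=|D|+|H|\in[1,h]$. Starting from $S_{C_k^\star\setminus D}$, add the points of $D$ in increasing order of index. Separately, starting from the same matrix, add the points of $H$. Each added point is independent of the current matrix. In each sequence, the gains minus their conditional means are therefore martingale differences. Their sum exceeds $\eps_1dj$ in absolute value with probability at most $2e^{-c\eps_1^2dj}$. There are at most $KN^j$ triples for each $j$, and $\log N=o(d)$. So with high probability no such deviation occurs for any triple.

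On this event and the event \eqref{eq:gains}, subtracting the two sums of gains gives
\[
\Psi\big((C_k^\star\setminus D)\cup H\big)-\Psi(C_k^\star)\le-(c_0-6\eps_1)d|H|+6\eps_1d|D| .
\]
Since $6\eps_1=c_0/8$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The interval $(\alpha_1,\alpha_2)$ meets $(1,\alpha_*)$. With $\bar\alpha=(\alpha_1+\alpha_2)/2$, Theorem \ref{thm:profile} therefore gives
\[
\gamma_0:=2g(\bar\alpha)-g(\alpha_1)-g(\alpha_2)>0 .
\]
Form $C'$ from $C^\star$ by moving a fixed set of $\lfloor(N_2-N_1)/2\rfloor$ points from the second cluster to the first.

Changing the basis of the second subspace does not change the law of the data. So we may assume $\|U_1^\star-U_2^\star\|_F^2\le2d(1-\mu_{12}^2)$. Replacing $U_2^\star$ by $U_1^\star$ in the moved points turns $C_1'$ into a sample from one component. The resulting change in the data matrix has mean squared Frobenius norm at most $Cd^2(1-\mu_{12}^2)$. Using \eqref{eq:conc} and the Lipschitz property of $\sqrt\phi$, with high probability,
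\[
\sum_k\phi(S_{C_k'})-\sum_k\phi(S_{C_k^\star})\ge\Big(\gamma_0-C\sqrt{1-\mu_{12}^2}-o(1)\Big)d^2\ge\frac{\gamma_0}2d^2,
\]
provided that $\mu_0$ is close enough to $1$.

On the other hand, removing a point $z$ from a set does not increase $\phi$, and adding it increases $\phi$ by at most $\|z\|^2$. With high probability $\max_i\|z_i\|^2=O(d)$. Every partition $\hat C$ then satisfies
\[
\sum_k\phi(S_{\hat C_k})-\sum_k\phi(S_{C_k^\star})\le O(d)\,N\,\ell(\hat C,C^\star).
\]
An optimal partition is at least as good as $C'$, and $N=O(d)$. Its clustering error is therefore bounded below by a positive constant. \qed

\end{document}
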